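# How Many Sample States Does a Probability Lattice Need? Worst-Case Bounds for One Stage of Approximate Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

Approximate dual dynamic programming (ADDP) approximates the value functions of all lattice nodes of a stage by hyperplanes taken at one common set of sample reservoir states. It discards a candidate state if every node is already approximated within $\varepsilon$ there. We determine how the size of this set depends on the number $M$ of nodes, for one stage with fixed concave Lipschitz value functions and a fixed number $J$ of reservoirs. If sample states can be chosen freely, the worst-case size has order $\min\{M^{1/2}\varepsilon^{-J/2},\varepsilon^{-J}\}$, and the lower bound holds for hydro storage systems. For $J\ge2$ and $M\le\varepsilon^{-(J+3)/4}$, the rule of ADDP stores $M^{(J+1)/(J+3)+o(1)}\varepsilon^{-J/2}$ states in the worst case. This larger exponent is attained by actual runs on two-stage linear programs, not of hydro type, in which no visited state can be dropped. Storing one uniformly random state with each accepted candidate restores the optimal order in expectation.

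*Key words:* Stochastic Programming, Markov Decision Processes, Approximate Dynamic Programming, Polyhedral Approximation

## 1. Introduction

The value of water in a storage system depends on the weather and the electricity market as well as on the reservoir levels. When these conditions are represented by a probability lattice, every node of the lattice has its own value function. The case study of Löhndorf et al. (2013) has 282,211 nodes in 365 stages, so that hundreds of functions must be approximated in a typical stage.

Their method, approximate dual dynamic programming (ADDP), controls this effort in two ways. First, a reservoir state found in the forward pass supplies a hyperplane for every node of its stage. Second, the state is stored only if it improves the approximation of some node by more than $\varepsilon$. In the case study, the second device lowers the number of hyperplanes from 3.5 million to 2.0 million. Memory and work per iteration both grow with the number of stored states. We ask how small this number can be, and whether the rule of ADDP attains the minimum.

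Two bounds follow from the literature. One concave Lipschitz function of $J$ variables can be approximated by $O(\varepsilon^{-J/2})$ hyperplanes (Dudley 1974), so $M$ functions need at most $O(M\varepsilon^{-J/2})$ sample states. Alternatively, a grid with $O(\varepsilon^{-J})$ points serves all functions at once. Coverings of this kind underlie the complexity bounds for stochastic dual dynamic programming (Pereira and Pinto 1991) in Lan (2022) and Zhang and Sun (2022). Leclère (2026) obtains $O(T\varepsilon^{-J-1})$ inaccurate iterations in expectation for $T$ stages with stagewise independent noise. These analyses do not determine the effect of sharing sample states among lattice nodes. Cut selection methods (de Matos et al. 2015) reduce the number of hyperplanes, but they choose among hyperplanes at visited states.

We obtain the following worst-case numbers of sample states. They refer to one stage whose value functions are fixed and have supergradients of norm at most one on the unit cube. Constants depend on $J$.

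| Choice of sample states | Worst-case number | Range |
|---|---|---|
| Best possible | $\Theta(\min\{M^{1/2}\varepsilon^{-J/2},\varepsilon^{-J}\})$ | all $J$ and $M$ |
| Rule of ADDP | $M^{(J+1)/(J+3)+o(1)}\varepsilon^{-J/2}$ | $J\ge2$, $M\le\varepsilon^{-(J+3)/4}$ |
| Rule of ADDP with random states added | $O(\min\{M^{1/2}\varepsilon^{-J/2},\varepsilon^{-J}\})$ in expectation | all $J$ and $M$ |

The exponent of ADDP is $3/5$ for two reservoirs and tends to one as $J$ grows, whereas the optimal exponent is always $1/2$. Better selection among the visited states cannot close this gap. It is necessary to use states that the forward pass never visits.

The proofs draw on two areas of geometry. The square root comes from balancing the volume of a region against the volume of its polar. Arya et al. (2012, 2022) use this idea to approximate a single convex body. The exponent $(J+1)/(J+3)$ comes from a connection with the minimal distance problem for points and lines, which arose in work on Heilbronn's triangle problem. We adapt the upper bound of Cohen et al. (2025) and the construction of Pohoata (2026).

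Section 2 states the model. Section 3 proves the square-root law and analyzes the randomized rule. Section 4 constructs hard instances for ADDP, and Section 5 proves the matching upper bound. Section 6 concludes.

## 2. Model Formulation

### 2.1. Assumptions

We consider one stage with $M$ nodes and reservoir states in $Q=[0,1]^J$. Node $m$ has a concave value function $V_m$ on $Q$. At $y\in Q$, the solver returns a supergradient $b_m(y)$ of Euclidean norm at most one. The hyperplane taken at $y$ overestimates the value at $x$ by

$$D_m(x,y)=V_m(y)+b_m(y)\cdot(x-y)-V_m(x)\in[0,\,2|x-y|]. \tag{1}$$

The functions are fixed. In ADDP, this is the situation at the last stage, and at any other stage for as long as the approximations of later stages do not change.

Throughout, $0<\varepsilon\le1$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $J$ and, where it occurs, on an arbitrarily small exponent $\eta>0$. They never depend on $M$ or $\varepsilon$.

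### 2.2. Acceptance Rule

**DEFINITION 1.** A set $Y\subset Q$ *certifies* $x\in Q$ if for every $m$ there is a $y\in Y$ with $D_m(x,y)\le\varepsilon$. The *ADDP rule* starts with $Y=\emptyset$, receives candidates one at a time, and adds a candidate to $Y$ exactly when $Y$ does not certify it.

This is test (18) of Löhndorf et al. (2013). We read their equation (17) as a separate minimum of hyperplanes for each node.

The $V_m$ may be either the pre-decision or the post-decision value functions. Our upper bounds cover both choices, and our examples carry over from the first to the second by giving each node a single successor.

The choice does matter for accuracy. Let $V_1(x)=\min\{0,x-\frac13\}$ and $V_2(x)=\min\{0,\frac23-x\}$ be equally likely. The set $\{0,1\}$ represents both functions exactly, yet the minimum of the two averaged hyperplanes overestimates the mean by $1/12$ at $x=1/2$. If hyperplanes are averaged before the minimum is taken, as in ADDP, an error guarantee therefore requires testing the post-decision functions.

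## 3. Optimal Sample Sets

### 3.1. Approximation of One Value Function

We first cover $Q$ by patches, each of which can be served by one hyperplane. Property (c) below says that few patches are small. The construction is a functional form of the cap coverings of Bárány and Larman (1988) and Arya et al. (2022).

**PROPOSITION 1.** *Fix a node and write $D=D_m$. There is a finite cover of $Q$ by patches $U\subset Q$, each with a closed set $Q_U\subset Q$ and a convex body $E_U=-E_U$ inside the ball of radius $\sqrt\varepsilon$, such that*

*(a) $Q\cap(U+E_U)\subset Q_U$ and $\operatorname{vol}Q_U\gtrsim\operatorname{vol}E_U$;*

*(b) $D(x,y)\le\varepsilon$ for all $x\in U$ and $y\in Q_U$;*

*(c) $\sum_U 1/\operatorname{vol}E_U\lesssim\varepsilon^{-J}$.*

*Proof.* Extend $f=-V_m$ to $\mathbb R^J$ as the supremum of its selected tangents. The extension is convex and 1-Lipschitz. For $x\in Q$, put

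$$F=f+\operatorname{dist}(\cdot,Q)+\tfrac12|\cdot|^2,\qquad E(x)=\{u:F(x+u)+F(x-u)-2F(x)\le\varepsilon\}.$$

The second difference lies between $|u|^2$ and $4|u|+|u|^2$. Hence $E(x)$ is a symmetric convex body between the balls of radii $\varepsilon/5$ and $\sqrt\varepsilon$.

*Step 1: Properties of $E(x)$.* Let $y=x+u/2\in Q$ with $u\in E(x)$. The subgradient inequality at $y$ gives $D(x,y)\le f(x)-2f(y)+f(x+u)$. Convexity gives $3f(x)\le2f(y)+f(x-u)$. Thus $D(x,y)$ is at most the second difference of $f$, and

$$D(x,y)\le\varepsilon\quad\text{for } y\in Q\cap\big(x+\tfrac12E(x)\big). \tag{2}$$

Next, for $0<\theta\le1$,

$$\operatorname{vol}\big(Q\cap(x+\theta E(x))\big)\gtrsim\theta^J\operatorname{vol}E(x). \tag{3}$$

To see this, let $\theta'=\theta/(1+5\sqrt J)$. The distance term in $F$ ensures that $x+\theta'E(x)\subset[-\theta'\varepsilon,1+\theta'\varepsilon]^J$. The homothety of this cube onto $Q$ has ratio at least $1/3$ and moves points by at most $\sqrt J\theta'\varepsilon$. It therefore maps $x+\theta'E(x)$ into $Q\cap(x+\theta E(x))$.

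*Step 2: Dual regions.* Let

$$A(x)=\{q:F(x+u)\ge F(x)+q\cdot u-\varepsilon\text{ for all }u\}.$$

These sets lie in a ball whose radius depends only on $J$. The support function of $A(x)$ is $h(u)=\inf_{t>0}(F(x+tu)-F(x)+\varepsilon)/t$ (Rockafellar 1970, Section 23).

To bound the width of $A(x)$, subtract a supporting affine function so that $F\ge F(x)=0$. This only translates $A(x)$. If $u$ is on the boundary of $E(x)$, we may choose its sign so that $F(x+u)\ge\varepsilon/2$. Considering $t\le1$ and $t\ge1$ separately gives $h(u)\ge\varepsilon/2$, and $h(-u)\ge0$. Consequently $A(x)-A(x)\supset\frac\varepsilon2E(x)^\circ$, where $\circ$ denotes the polar body.

A convex body $A$ with centroid $c$ satisfies $A-A\subset(J+1)(A-c)$. With $\beta=1/(4J+4)$ and $c(x)$ the centroid of $A(x)$, we obtain $A(x)\supset c(x)+2\beta\varepsilon E(x)^\circ$. Define

$$W(x)=c(x)+\beta\varepsilon E(x)^\circ .$$

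By John's ellipsoid theorem, $\operatorname{vol}W(x)\gtrsim\varepsilon^J/\operatorname{vol}E(x)$.

*Step 3: Overlapping dual regions.* Suppose that $q\in W(x)\cap W(z)$. Let $\Phi(y)$ be $F(y)-q\cdot y$ minus its minimum value. Then $\Phi(z)\le\varepsilon$, so $\Phi\le3\varepsilon$ on $z+E(z)$. Since $q+\beta\varepsilon E(x)^\circ\subset A(x)$, we also have $\Phi(x+u)\ge\beta\varepsilon\|u\|_{E(x)}-\varepsilon$, where the norm has unit ball $E(x)$. With $\Lambda=4/\beta$, it follows that

$$z+E(z)\subset x+\Lambda E(x),\qquad E(z)\subset\Lambda E(x). \tag{4}$$

The same holds with $x$ and $z$ exchanged.

*Step 4: The cover.* Choose a maximal set $Z\subset Q$ for which the $W(z)$ are disjoint. By Step 2, $Z$ is finite and $\sum_{z\in Z}1/\operatorname{vol}E(z)\lesssim\varepsilon^{-J}$. The sets $X_z=\{x\in Q:W(x)\cap W(z)\ne\emptyset\}$ cover $Q$, and $X_z\subset z+\Lambda E(z)$.

Let $E'=E(z)/(6\Lambda)$. A maximal subset of $X_z$ whose pairwise differences lie outside $E'$ has $O(1)$ elements. For each element $z'$, define

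$$U=X_z\cap(z'+E'),\qquad E_U=E',\qquad Q_U=Q\cap(z'+2E').$$

These patches cover $Q$ and satisfy (c). Property (a) follows from (3) at $z'$ and from (4). If $x\in U$ and $y\in Q_U$, then $y-x\in3E'\subset\frac12E(x)$, so (2) gives (b). □

We use the patches through the following *charging argument*. Every accepted candidate $x$ fails the test at some node. Charge it to a patch $U\ni x$ of that node. By (b), $Q_U$ contains no previously stored state. Since $x\in Q_U$, no patch is charged twice.

### 3.2. Acceptance with Random Exploration

Figure 1 shows the modified rule. It does not need to know the patches.

> For each candidate $x$:
>
> (1) If $Y$ certifies $x$, discard $x$.
>
> (2) Otherwise, draw $y$ uniformly from $Q$ and add both $x$ and $y$ to $Y$.

**Figure 1** The ADDP rule with random exploration

**PROPOSITION 2.** *For any sequence of candidates, even one that depends on the random draws, the expected number of states stored by the rule in Figure 1 is*

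$$\lesssim\min\{M^{1/2}\varepsilon^{-J/2},\ \varepsilon^{-J}\}. \tag{5}$$

*In particular, some set of this size certifies all of $Q$.*

*Proof.* Draw the random states $y_1,y_2,\dots$ in advance. After $n$ acceptances, $y_1,\dots,y_n$ are stored. Each later acceptance is charged to a different patch for which $Q_U$ contains none of these states. Summed over all nodes, the expected number of such patches is

$$\sum_U(1-\operatorname{vol}Q_U)^n\le\sum_U\frac1{n\operatorname{vol}Q_U}\lesssim\frac{M\varepsilon^{-J}}n .$$

Taking $n=\lceil M^{1/2}\varepsilon^{-J/2}\rceil$ gives the first bound. By (1), accepted candidates are more than $\varepsilon/2$ apart, which gives the second. For the last claim, offer uncertified states as candidates until none remains. □

### 3.3. A Matching Hydro Storage System

**PROPOSITION 3.** *For all $M$ and $\varepsilon$, there is an instance in which every set that certifies $Q$ has size $\gtrsim\min\{M^{1/2}\varepsilon^{-J/2},\varepsilon^{-J}\}$. The instance can be a system of $J$ unconnected reservoirs in the relaxed model of Löhndorf et al. (2013), with a sufficiently long horizon.*

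*Proof.* Let $k=\lfloor\min\{M^{1/J},1/(100\sqrt J\varepsilon)\}\rfloor$. If $k=0$, the claimed bound is a constant. Otherwise, divide $Q$ into $k^J\le M$ cubes of side $\ell=1/k$.

Let $\psi'$ equal $J^{-1/2}$ on $(-\infty,0]$, decrease linearly to zero on $[0,\ell]$, and vanish afterwards. To the cube with lower corner $o$, assign a node with value $\sum_j\psi(x_j-o_j)$. Remaining nodes are copies. If $x$ lies in the concentric cube of side $\ell/2$, this node has

$$D(x,y)\ge\frac{\min\{\|x-y\|_\infty,\ell/4\}^2}{2\sqrt J\,\ell}.$$

By the choice of $k$, $D(x,y)\le2\varepsilon$ forces $\|x-y\|_\infty\lesssim\sqrt{\varepsilon\ell}$. The concentric cubes have total volume $2^{-J}$. Even at tolerance $2\varepsilon$, we thus need $\gtrsim(k/\varepsilon)^{J/2}$ sample states, which is the claimed order.

For the hydro system, give each reservoir capacity 2, no pump, and a turbine of efficiency 1 that releases at most $\rho$ per hour. There is no discounting and no terminal value. On the first day, prices are zero and the node with corner $o$ delivers a total inflow of $1-o_j$ to reservoir $j$. Afterwards there is no inflow, and the price in the $i$th hour is $\psi'(i\rho-1)$ for $i\le\lceil2/\rho\rceil$ and zero later.

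These prices are nonincreasing, so from the second day on it is optimal to release at full capacity. The marginal value of $x_j$ therefore differs from $\psi'(x_j-o_j)$ by $O(\rho/\ell)$. For small $\rho$, all errors (1) differ from those above by at most $\varepsilon$. □

## 4. Hard Instances for ADDP

The next construction places candidates so that a thin slab through each of them misses all nearby candidates. A value function with high curvature across that slab then forces acceptance. Many slabs are parallel, which lets one node force many acceptances.

**PROPOSITION 4.** *Let $J\ge2$ and $M\le\varepsilon^{-(J+3)/4}$.*

*(a) There are an instance and a sequence of candidates for which the ADDP rule stores $\gtrsim M^{(J+1)/(J+3)}\varepsilon^{-J/2}$ states.*

*(b) For every $\eta>0$, there is a two-stage stochastic linear program with $M$ second-stage nodes on which ADDP, if run indefinitely, almost surely stores $\gtrsim M^{(J+1)/(J+3)-\eta}\varepsilon^{-J/2}$ states. No proper subset of the visited states certifies all visited states.*

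*Proof.* Put $d=J-1$.

*Step 1: Two patterns.* Given finite sets $\Xi\subset[-1,1]^d$ and $\Gamma\subset[-1,1]$, consider the points $p(\xi,c)=(\xi,|\xi|^2+c)$ and the normals $\nu(\xi)=(-2\xi,1)$, where $(\xi,c)\in\Xi\times\Gamma$. Then

$$\nu(\xi)\cdot\big(p(\xi',c')-p(\xi,c)\big)=|\xi'-\xi|^2+c'-c. \tag{6}$$

For (a), take an integer $k\ge1$ and set $\Xi=\{1/k,\dots,1\}^d$, $\Gamma=\{1/k^2,\dots,1\}$ and $\delta=k^{-2}$. Order the pairs by nonincreasing $c$. Then (6) is at least $\delta$ whenever $(\xi',c')$ precedes $(\xi,c)$. Here $|\Xi|=\delta^{-d/2}$ and $|\Gamma|=\delta^{-1}$.

For (b), we use the trace-zero construction of Pohoata (2026), with a sum of $d$ squares in place of one square. Fix a totally real number field of degree $n\ge\max\{2,1/\eta\}$, for example $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O\subset\mathbb R$ be its ring of integers.

- $\Xi$ consists of the vectors $\alpha/k$ with $\alpha\in\mathcal O^d$ and all conjugates of all coordinates in $[-k,k]$.
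- $\Gamma$ consists of the numbers $\beta/k^2$ with $\beta\in\mathcal O$ of trace zero and all conjugates in $[-k^2,k^2]$.

Counting points in lattices of ranks $nd$ and $n-1$ gives $|\Xi|\asymp k^{nd}$ and $|\Gamma|\asymp k^{2n-2}$.

For two distinct pairs, $\omega=\sum_i(\alpha_i'-\alpha_i)^2+\beta'-\beta$ is nonzero. Indeed, its trace is positive if $\alpha'\ne\alpha$, and otherwise $\omega=\beta'-\beta\ne0$. The product of its conjugates is therefore a nonzero integer, and each conjugate has absolute value at most $(4d+2)k^2$. Hence (6) has absolute value at least $\delta=(4d+2)^{1-n}k^{-2n}$ for all distinct pairs. Here $|\Xi|\asymp\delta^{-d/2}$ and $|\Gamma|\asymp\delta^{-1+1/n}$.

*Step 2: Candidates and nodes.* Let $\kappa=1/(7\sqrt J)$ and $h=2\sqrt{\varepsilon/\kappa}$. Assume for now that $(2J+1)h\le\delta$. Pack $\gtrsim h^{-J}$ cubes of side $(2J+1)h$ into $Q$. The candidates are the centers of these cubes shifted by $h\,p(\xi,c)$. Candidates in different cubes are at least $h$ apart.

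For an integer $l$, let $\varphi_l$ be a convex $C^1$ function with $0\le\varphi_l'\le3$ and $\varphi_l''=\delta^{-2}$ on $[(l-1)\delta^2,(l+2)\delta^2]$. For each $\xi\in\Xi$ and each $l$ such that $[l\delta^2,(l+1)\delta^2]$ meets $\nu(\xi)\cdot Q$, create a node with

$$V_{\xi,l}(x)=-\kappa\big(\tfrac12|x|^2+\varphi_l(\nu(\xi)\cdot x)\big).$$

Its gradient has norm at most one on $Q$. There are $O(|\Xi|\delta^{-2})=O(\delta^{-(J+3)/2})$ nodes.

Let $x$ be a candidate with parameter $\xi$, and choose $l$ with $\nu(\xi)\cdot x\in[l\delta^2,(l+1)\delta^2]$. Taylor's formula with integral remainder gives

$$D_{\xi,l}(x,y)\ge\frac\kappa2\Big(|x-y|^2+\delta^{-2}\min\{|\nu(\xi)\cdot(x-y)|,\delta^2\}^2\Big).$$

If $y$ is a candidate in another cube, the first term gives $D_{\xi,l}(x,y)\ge\kappa h^2/2=2\varepsilon$. Within one cube, (6) and $h\le\delta$ give the same bound through the second term. This applies to every earlier candidate in case (a) and to every other candidate in case (b). All candidates are therefore accepted. In case (b), this holds in every order, and no candidate is certified by the others.

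*Step 3: Parameters.* Choose the largest $k$ with $C\delta^{-(J+3)/2}\le M$, where $C$ is a sufficiently large constant. There are then at most $M$ nodes, and we add copies to reach $M$. The assumption $M\le\varepsilon^{-(J+3)/4}$ ensures $(2J+1)h\le\delta$. Since $\delta\asymp M^{-2/(J+3)}$ and there are $\gtrsim|\Xi||\Gamma|h^{-J}$ candidates, the claimed counts follow.

If no such $k$ exists, $M$ is bounded. In that case the function $-\kappa|x|^2/2$ and the candidates $Q\cap h\mathbb Z^J$ suffice.

*Step 4: The linear program.* Denote the candidates by $x_1,\dots,x_N$. Replace each value function by the minimum of its tangents at these points, which is the value of a linear program. By strict concavity, only the tangent taken at $x_i$ is active near $x_i$. The supergradients at the candidates are thus unique, and the errors between candidates are unchanged.

In the first stage, the decision is a vector $\lambda$ in the unit simplex, and the resulting state is $\sum_i\lambda_ix_i$. There are $N$ equally likely price scenarios, and scenario $s$ pays $2\sqrt J\lambda_s$. Start ADDP with a constant upper bound, so that all its approximations are 1-Lipschitz.

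In scenario $s$, replacing $\lambda$ by the $s$th unit vector gains $2\sqrt J(1-\lambda_s)$ and loses at most $\sqrt J(1-\lambda_s)$ in approximate future value. The forward pass therefore returns $x_s$. Almost surely, every scenario is eventually drawn. □

On the same instances, Proposition 2 shows that $O(M^{1/2}\varepsilon^{-J/2})$ freely chosen states certify the entire cube.

## 5. Worst-Case Analysis of ADDP

### 5.1. An Auxiliary Incidence Bound

Let $J\ge2$, $d=J-1$ and $\gamma_0=(J+1)/2$.

**DEFINITION 2.** A *$\delta$-chain* is a finite sequence of points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and hyperplanes with parameters $(a_i,c_i)\in\mathbb R^d\times\mathbb R$ such that the residuals

$$r(i,j)=y_i+c_j-a_j\cdot x_i$$

satisfy $r(i,i)=0$ and $|r(i,j)|\ge\delta$ for $i<j$. It is *bounded by $B$* if all coordinates lie in $[-B,B]$.

Each hyperplane passes through its own point and avoids all earlier points. We need to show that a bounded chain has length at most $\delta^{-\gamma_0-o(1)}$. For $J=2$ and separation for all $i\ne j$, this is Theorem 1.1 of Cohen et al. (2025). Our application requires arbitrary $J$ and one-sided separation, so we include a proof. Its overall scheme is theirs: compare incidences at two scales, rescale boxes, and reduce to a statement about Lipschitz functions.

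**LEMMA 1.** *Consider a $\delta$-chain of length $n$ bounded by 2, and let $\delta\le v\le1$. Let $\mu(\rho)$ and $\mu^*(\rho)$ be the largest numbers of points and of hyperplane parameters in a cube of side $\rho$. In a grid of side $v$, suppose that the points occupy $N$ cubes, the parameters occupy $N^*$ cubes, and at most $\omega$ indices share both cubes. Then*

$$\frac{n^2}{v\,\omega NN^*}\lesssim\log(2n)\sum_{\lambda=1,2,4,\dots}\min\{v\lambda,1,(\delta\lambda)^{-J-1}\}\,\lambda^{\gamma_0}\sqrt{\mu(1/\lambda)\mu^*(1/\lambda)}. \tag{7}$$

*Proof.* Fix a smooth $\phi\ge0$ with support in $(-1,1)$ and integral one that is positive on $[-\frac12,\frac12]$. Put $I(\rho)=\rho^{-1}\sum_{i\le j}\phi(r(i,j)/\rho)$. Then $I(\delta)=n\phi(0)/\delta$.

Call $k$ good if its point cube contains at least $n/(4N)$ indices $i\le k$ and its parameter cube contains at least $n/(4N^*)$ indices $j\ge k$. Each requirement fails for at most $n/4$ indices. The good indices therefore occupy at least $n/(2\omega)$ pairs of cubes. Each such pair supplies at least $n^2/(16NN^*)$ pairs $i\le j$ with $|r(i,j)|\lesssim v$. For a suitable constant $C\ge1$,

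$$I(Cv)\gtrsim n^3/(v\,\omega NN^*). \tag{8}$$

Write $e(t)=\exp(2\pi\mathrm it)$ and $S(\tau)=\sum_{i\le j}e(\tau r(i,j))$. Fourier inversion gives

$$|I(Cv)-I(\delta)|\lesssim\int\min\{v|\tau|,1,(\delta|\tau|)^{-J-1}\}\,|S(\tau)|\,d\tau. \tag{9}$$

For $|\tau|\le1$, use $|S|\le n^2\lesssim n\sqrt{\mu(1)\mu^*(1)}$. For $\Omega=\{\lambda/2\le|\tau|\le\lambda\}$ and index sets $A,B$, we claim

$$\int_\Omega\Big|\sum_{i\in A,\,j\in B}e(\tau r(i,j))\Big|d\tau\lesssim\lambda^{\gamma_0}\sqrt{|A||B|\,\mu(1/\lambda)\mu^*(1/\lambda)}. \tag{10}$$

For a suitable function $\chi$ of modulus one, the left side equals $\sum_{i\in A}\Psi(x_i,y_i)$, where

$$\Psi(x,y)=\int_\Omega\chi(\tau)\sum_{j\in B}e\big(\tau(y+c_j-a_j\cdot x)\big)d\tau .$$

The Sobolev inequality on cubes of side $1/\lambda$ gives

$$\sum_{i\in A}|\Psi(x_i,y_i)|^2\lesssim\mu(1/\lambda)\lambda^J\sum_{|\alpha|\le J}\int_{|x|\lesssim1}\int_{\mathbb R}|\lambda^{-|\alpha|}\partial^\alpha\Psi|^2\,dy\,dx .$$

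Apply Plancherel's theorem in $y$ and substitute $\zeta=(-\tau x,\tau)$. With bounded coefficients $\theta_j$, each integral is

$$\lesssim\lambda^{-d}\int_{|\zeta|\lesssim\lambda}\Big|\sum_{j\in B}\theta_j\,e(\zeta\cdot(a_j,c_j))\Big|^2d\zeta\lesssim\lambda|B|\mu^*(1/\lambda).$$

For the last step, majorize the ball by a dilated product of Fejér kernels and expand the square. Only parameters at distance $O(1/\lambda)$ interact, and each such pair contributes $O(\lambda^J)$. The Cauchy–Schwarz inequality now gives (10).

Repeated bisection splits $\{i\le j\}$ into $O(\log 2n)$ families of rectangles $A\times B$, such that the sets $A$ are disjoint within a family, and so are the sets $B$. In each family, $\sum\sqrt{|A||B|}\le n$. Thus (9) is at most a constant times $n$ times the right side of (7). The term with $\lambda\asymp1/\delta$ also absorbs $I(\delta)$. Comparison with (8) completes the proof. □

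For a function $G$ of two variables, with unit vectors $e_1,e_2$, define

$$\Delta_G(z,t)=G(z+te_1+te_2)-G(z+te_1)-G(z+te_2)+G(z),$$

$$A_G(z,s)=\tfrac12\big(G(z+se_1)+G(z+se_2)\big)-G(z).$$

**LEMMA 2.** *Let $\sigma>0$. No Lipschitz function $G$ on $\{z\in\mathbb R_+^2:z_1+z_2\le1\}$ has both of the following properties.*

*(i) $G(0)=0$ and $G(z)\ge\sigma(z_1+z_2)$.*

*(ii) For all $z$ and $t>0$ with $z_1+z_2+2t\le1$, some $s\in[0,1-z_1-z_2]$ satisfies*

$$\Delta_G(z,t)+A_G(z,s)+(t-s)_+\le0. \tag{11}$$

*Proof.* Suppose that such a function exists, with Lipschitz constant $L$. Let $\mathcal G$ consist of the $L$-Lipschitz functions on $\mathbb R_+^2$ that vanish at zero and for which (11) has a solution $s\ge0$ for every $z$ and $t>0$.

If $A_G(0,s)\ge\sigma s/2$ for all $s$, then every solution of (11) satisfies $\sigma s/2\le2L(|z|+t)$. The solvability of (11) therefore passes to locally uniform limits of such functions.

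Call a locally uniform limit of $(G(z_0+\rho\,\cdot)-G(z_0))/\rho$ along a sequence $\rho\to0$ a *blow-up* at $z_0$. Blow-ups exist by the Arzelà–Ascoli theorem. For the given function at $z_0=0$, and for $G\in\mathcal G$ at any $z_0$, we have shown:

$$\text{if } A_G(z_0,s)\ge\sigma s/2\text{ for all }s,\text{ then every blow-up at }z_0\text{ lies in }\mathcal G. \tag{12}$$

Let $\mathcal K$ be the set of $q\in\mathbb R^2$ such that $q_1+q_2\ge\sigma$ and some $G\in\mathcal G$ satisfies $G(z)\ge q\cdot z$ for all $z$. This set is bounded, is closed by the limit property above, and contains $(\sigma,\sigma)$ by (12).

Let $q$ maximize $q_1+q_2+\theta|q|^2$ over $\mathcal K$. For small $\theta>0$, we have $q_1+q_2\ge3\sigma/2$, and $\nu=(1,1)+2\theta q$ has positive entries. Take a corresponding $G\in\mathcal G$, and put

$$F(z)=G(z)-q\cdot z\ge0,\qquad H(z)=\min_{z'\in\mathbb R_+^2}\{F(z')+\kappa|z-z'|\},\qquad\kappa=\sigma/4 .$$

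The function $H$ is nonnegative and Lipschitz. Let $z$ be an interior point at which $F$ and $H$ are differentiable, and let $z'$ attain the minimum. Then $F(z'+u)\ge F(z')-\kappa|u|$ for $u\ge0$. Hence $A_G(z',s)\ge\sigma s/2$, and (12) applies at $z'$.

If $z'=z$, the blow-up is linear. The left side of (11) is then at least $\sigma s/2+(t-s)_+>0$, which contradicts (12).

Thus $z'\ne z$, and $p=\nabla H(z)=\kappa(z-z')/|z-z'|$. Minimality gives $F(z'+u)-F(z')\ge p\cdot u-o(|u|)$. Since $q_1+q_2+p_1+p_2\ge\sigma$, a blow-up at $z'$ shows that $q+p\in\mathcal K$. The choice of $q$ now implies $\nu\cdot p+\theta\kappa^2\le0$.

By Rademacher's theorem, $\nu\cdot\nabla H\le-\theta\kappa^2$ almost everywhere. Integrating along almost any ray with direction $\nu$ contradicts $H\ge0$. □

**LEMMA 3.** *For fixed $B\ge1$ and $\eta>0$, a $\delta$-chain bounded by $B$, with $\delta\le1$, has length $O(\delta^{-\gamma_0-\eta})$.*

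*Proof.* Dividing $x,a$ by $B$ and $y,c$ by $B^2$ reduces the claim to $B=1$. Let $P(\delta)$ be the largest length in this case. The points of a chain are $\gtrsim\delta$ apart, so

$$\gamma=\limsup_{\delta\to0}\frac{\log P(\delta)}{\log(1/\delta)}\le J.$$

Suppose that $\gamma>\gamma_0$.

*Step 1: Boxes.* Direct expansion gives

$$r(i,j)=r(i,k)+r(k,j)-(a_j-a_k)\cdot(x_i-x_k), \tag{13}$$

$$r(i,j)=r(i,k)-r(j,k)-(a_j-a_k)\cdot(x_i-x_j). \tag{14}$$

Define

$$B_k(u,w)=\{i:|x_i-x_k|\le u,\ |a_i-a_k|\le w,\ |r(i,k)|\le uw\},\qquad m(u,w)=\max_k|B_k(u,w)|.$$

By (13), the coordinates

$$x_i'=\frac{x_i-x_k}u,\quad a_i'=\frac{a_i-a_k}w,\quad y_i'=\frac{r(i,k)}{uw},\quad c_i'=\frac{r(k,i)}{uw} \tag{15}$$

turn $B_k(u,w)$ into a $\delta/(uw)$-chain bounded by 2.

For $u,w\le1$, partition a chain bounded by 2 as follows. Group the indices by grid cubes of diameter $u/2$ for $x_i$ and $w/2$ for $a_i$. In each group, fix a member $l$ and subdivide by intervals of length $uw/2$ for $r(i,l)$. This gives $O((uw)^{-J})$ classes. By (14), a class lies in $B_j(u,w)$ for each of its members $j$, and each box $B_k(u,w)$ meets $O(1)$ classes. Applying such a partition after (15) yields

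$$m(u,w)\lesssim(vv')^{-J}m(uv,wv')\qquad(u,w>0,\ \ 0<v,v'\le1). \tag{16}$$

*Step 2: Uniform subchains.* Take chains of length $n=\delta^{-\gamma+o(1)}$ along a sequence $\delta\to0$. Consider the $L=(K+1)^2$ partitions with $u,w\in\{1,\delta^{1/K},\dots,\delta\}$.

By the pigeonhole principle, there is a set $X$ of at least $n/(1+\log_2n)^L$ indices such that, for each partition $\pi$, all classes meeting $X$ have original size in one interval $[N_\pi,2N_\pi)$. At most $n/N_\pi$ classes of $\pi$ meet $X$. Starting from $X$, repeatedly delete any class with fewer than $N_\pi|X|/(2Ln)$ remaining members. This removes at most half of $X$.

Let $K\to\infty$ sufficiently slowly, and from now on use the remaining subchains. They still have length $n=\delta^{-\gamma+o(1)}$. Step 1, with (16) for intermediate scales, gives

$$|B_k(u,w)|\ge\delta^{o(1)}m(u,w)\quad\text{uniformly in }k\text{ and }u,w\in[\delta,1]. \tag{17}$$

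Write $m(\delta^{z_1},\delta^{z_2})=n\,\delta^{g_\delta(z)}$. By monotonicity and (16), a subsequence of $g_\delta$ converges uniformly on the triangle of Lemma 2 to a Lipschitz function $g$ with $g(0)=0$. By (15), $m(u,w)\le P(\delta/(4uw))$, so $g(z)\ge\gamma(z_1+z_2)$. The function $G(z)=g(z)-\gamma_0(z_1+z_2)$ thus has property (i) of Lemma 2.

*Step 3: Property (ii).* Fix $z$ and $t$, and put $u=\delta^{z_1}$, $w=\delta^{z_2}$ and $v=\delta^t$. Apply Lemma 1 to a largest box $B_k(u,w)$ in the coordinates (15). We bound each quantity in that lemma.

Indices whose rescaled points share a cube of side $\rho\le1$ lie in one box $B_i(Cu\rho,Cw)$. The analogous statement holds for parameters. Hence

$$\mu(\rho)\lesssim m(u\rho,w),\qquad\mu^*(\rho)\lesssim m(u,w\rho).$$

If indices share both cubes of side $v$, their rescaled residuals are $O(v)$. The partition of Step 1 at scales $(v,v)$ splits them into $O(1/v)$ classes, so $v\omega\lesssim m(uv,wv)$.

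Finally, choose one index $i$ in each occupied point cube. By (13), the boxes $B_i(uv,w)$ lie in $B_k(2u,2w)$, and their rescaled points lie within $O(v)$ of that of $i$. These boxes therefore have bounded overlap. The same argument applies to parameters and the boxes $B_i(u,wv)$. By (16) and (17),

$$N\le\delta^{-o(1)}\frac{m(u,w)}{m(uv,w)},\qquad N^*\le\delta^{-o(1)}\frac{m(u,w)}{m(u,wv)}.$$

Divide (7) by the length $m(u,w)$ of the rescaled chain. Its left side is at least $\delta^{-\Delta_G(z,t)+o(1)}$. On the right, the term with $\lambda=\delta^{-s}\le uw/\delta$ is at most $\delta^{(t-s)_++A_G(z,s)-o(1)}$. There are $O(\log(1/\delta))$ such terms, and the later terms decay geometrically. Letting $\delta\to0$ gives (11) for some $s\in[0,1-z_1-z_2]$. This contradicts Lemma 2. □

### 5.2. The Number of Accepted States

**PROPOSITION 5.** *Let $J\ge2$ and $\eta>0$. For all $M$ and $\varepsilon$, every instance of Section 2.1, and every sequence of candidates, the ADDP rule stores $\lesssim M^{(J+1)/(J+3)+\eta}\varepsilon^{-J/2}$ states.*

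*Proof.* Let $x_1,x_2,\dots$ be the accepted states, and let $E_i$ be the body of the patch to which $x_i$ is charged. By Proposition 1(a), $x_i+E_i$ contains no earlier state.

Fix $v\in(0,1]$. No patch is charged twice, so Proposition 1(c) shows that $O(Mv\varepsilon^{-J/2})$ states have $\operatorname{vol}E_i\le v\varepsilon^{J/2}$.

For each remaining state, John's theorem gives a centered ellipsoid in $E_i$ with semiaxes $\sqrt\varepsilon s_1\ge\dots\ge\sqrt\varepsilon s_J$, where $s_1\le1$ and $\prod_js_j\gtrsim v$. Round $s_{J-1}$ and $s_J$ down to powers of two, $a$ and $b$. Then $b\le a\le1$ and $ab\gtrsim v$. If $\nu_i$ is a unit vector along the shortest axis, then

$$E_i\supset\{u:|u|\le a\sqrt\varepsilon/2,\ |\nu_i\cdot u|\le b\sqrt\varepsilon/2\}.$$

Group these states by $(a,b)$, by a coordinate in which $\nu_i$ has largest absolute value, and by their cell in a grid of cubes of diameter $a\sqrt\varepsilon/2$. Within a group, the hyperplane through $x_i$ with normal $\nu_i$ has distance more than $b\sqrt\varepsilon/2$ from all earlier states. Scale the cell to the unit cube and write the hyperplanes as graphs over the other coordinates. The group becomes a $(b/a)$-chain bounded by $J$.

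Put $\gamma=\gamma_0+\eta$. By Lemma 3, the number of states with a given pair $(a,b)$ is

$$\lesssim(a\sqrt\varepsilon)^{-J}(a/b)^\gamma\le(ab)^{-\gamma}\varepsilon^{-J/2}\lesssim v^{-\gamma}\varepsilon^{-J/2},$$

where the middle inequality uses $2\gamma\ge J$. There are $O(\log^2(2/v))$ pairs $(a,b)$. The total number of states is thus

$$\lesssim\big(Mv+v^{-\gamma}\log^2(2/v)\big)\varepsilon^{-J/2}.$$

Taking $v=M^{-2/(J+3)}$ proves the claim. □

### 5.3. Structural Insights

Propositions 4 and 5 identify the exponent $(J+1)/(J+3)$. Its excess over $1/2$ requires thin patches in many orientations, and hence an interaction between the state variables.

To see this, suppose that every $V_m$ is a sum of functions of one coordinate, with supergradients selected coordinatewise. This is the case for unconnected reservoirs. Apply Proposition 1 to each coordinate with tolerance $\varepsilon/J$ and take products, so that all $E_U$ are axis-parallel boxes. Those with volume above $v\varepsilon^{J/2}$ have $O(\log^J(2/v))$ dyadic shapes. By packing, each shape is charged $O(v^{-1}\varepsilon^{-J/2})$ times. With $v=M^{-1/2}$, the unmodified rule therefore stores $O(M^{1/2}\log^J(2M)\,\varepsilon^{-J/2})$ states.

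## 6. Conclusion

We determined the worst-case number of sample states that the nodes of one lattice stage need when they share those states. For fixed value functions and fixed dimension, it grows with the square root of the number of nodes until it reaches the size of a full grid. For $J\ge2$ and $M\le\varepsilon^{-(J+3)/4}$, the ADDP rule has the larger exponent $(J+1)/(J+3)$. No selection among visited states that maintains the tolerance at those states can lower this exponent. One random state per acceptance lowers it to $1/2$.

These are worst-case statements, and they do not conflict with the fast convergence observed by Löhndorf et al. (2013). Our hard instances for ADDP are general linear programs, and we do not know whether a river network can produce the same exponent. It also remains to find the sharp bound for the ADDP rule on larger lattices, and to extend the upper bounds to runs in which later stages are still changing.
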